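# Aggregation with Bandit Feedback: The χ² Regret Bound Is the Best That Survives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online aggregation on an arbitrary set equipped with a prior π. When each loss function is revealed in full, Alquier (2021) proved regret bounds of order $\eta T+D_\phi(\rho\|\pi)/\eta$ against any distribution ρ, for several φ-divergences. We determine which bounds of this type remain true when the learner sees only the loss of the point it has played. For bounded losses fixed in advance, the χ² bound survives up to a universal constant, with no logarithmic factor and no regularity assumption. For a nonatomic prior, another φ-divergence can take its place if and only if φ grows at least quadratically. For unbounded losses with a second moment under π, the χ² bound survives up to a logarithmic factor, and its order cannot be improved even with full information.

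## 1. Introduction

We consider the following online problem. At each step $t=1,\dots,T$, a learner picks a possibly random point $\theta_t\in\Theta$ and suffers the loss $\ell_t(\theta_t)\ge0$. Its regret against a probability distribution ρ on Θ is
$$\mathcal R_T(\rho)=\mathbb E\sum_{t=1}^T\ell_t(\theta_t)-\sum_{t=1}^T\mathbb E_{\theta\sim\rho}[\ell_t(\theta)].$$

Alquier (2021) studied Follow The Regularized Leader with a φ-divergence to a prior π as the regularizer. For losses in $[0,1]$, the Kullback-Leibler divergence gives exponential weights and $\mathcal R_T(\rho)\le\eta T+\mathrm{KL}(\rho\|\pi)/\eta$. For the χ² divergence, his Corollary 2.4 states that
$$\mathcal R_T(\rho)\le\frac{\eta L^2T}{2}+\frac{\chi^2(\rho\|\pi)}{\eta}\qquad\text{whenever }\int\ell_t^2\,d\pi\le L^2\text{ for all }t.\tag{1}$$
In that paper, the larger divergence is the price of unbounded losses. Both strategies need the whole function $\ell_t$ at each step, and Alquier points out that they are not expected to be tractable.

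In this paper, we ask how far this requirement can be relaxed. We go to the extreme case of *bandit feedback*, where the single number $\ell_t(\theta_t)$ is observed. The set Θ may be infinite and the losses are only measurable, so this number says nothing about any other point. Still, we show that (1) survives. For losses in $[0,1]$, we construct a strategy such that
$$\mathcal R_T(\rho)\le C\Big(\eta T+\frac{1+\chi^2(\rho\|\pi)}{\eta}\Big)\qquad\text{for all }\rho,\tag{2}$$
where $C$ is a universal constant. When $\eta\ge1/\sqrt T$, this is (1) with $L=1$, up to a constant factor. A lower bound shows that χ² cannot be replaced in (2) by a divergence of slower growth.

For unbounded losses, we obtain (1) from bandit feedback up to a logarithmic factor, and we prove that (1) is optimal with full information. So the χ² divergence pays at the same time for unbounded losses and for the lack of feedback.

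### 1.1 Related works

With full information, Negrea et al. (2021) extended the analysis of φ-divergence regularizers and obtained $\sqrt{T(1+\mathrm{KL})}$ for bounded losses. With bandit feedback and $N$ arms, the minimax regret is of order $\sqrt{NT}$ (Auer et al., 2002; Audibert and Bubeck, 2009).

Bandits whose arms are drawn from a prior go back to Berry et al. (1997). Chaudhuri and Kalyanakrishnan (2018), Zhu and Nowak (2020) and de Heide et al. (2021) compete with a top fraction of the arms. Hadiji (2019) adapts to an unknown Hölder regularity. These works assume i.i.d. rewards, and their worst-case upper bounds lose at least logarithmic factors. Krishnamurthy et al. (2020) compete with a given family of smoothed policies. Zhu and Mineiro (2022) compete with all distributions of bounded density, under a realizability assumption.

The results closest to ours are those of Zhu and Nowak and of Hadiji. For rewards in $[0,1]$, (2) implies both without their logarithmic factors, and extends them to adversarial losses (Examples 2.1 and 2.2). To our knowledge, (2) is new even for i.i.d. losses.

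Several of our ingredients are borrowed:

- The lower bound in Theorem 2.2 follows the argument of Lattimore (2015), also used by Locatelli and Carpentier (2018) and by Zhu and Nowak. The new point is that it is attained.
- We use the weights of Audibert and Bubeck (2009), see also Zimmert and Seldin (2019), and the multi-scale weights of Bubeck et al. (2019).
- We use the Poisson functional representation of Li and El Gamal (2018).
- Sampling and evicting arms is a familiar device in learning with little memory (Peng and Rubinstein, 2023; Braverman et al., 2026). The rule that we use for it and its analysis appear to be new.

### 1.2 Notations

The set Θ is a measurable space, and π is a probability distribution on it. The losses $\ell_1,\dots,\ell_T$ are measurable and fixed before the game starts. Random losses that are independent of the learner's randomization are covered by averaging. A *bandit strategy* chooses $\theta_t$ using π, $T$, its own randomness and $(\theta_u,\ell_u(\theta_u))_{u<t}$.

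Given a convex function $\phi:\mathbb R_+\to\mathbb R$ with $\phi(1)=0$, we put $D_\phi(\rho\|\pi)=\int\phi(d\rho/d\pi)\,d\pi$ if $\rho\ll\pi$, and $+\infty$ otherwise. The case $\phi(x)=x^2-1$ is χ². When $\pi(B)>0$, we write $\pi_B=\pi(\cdot\mid B)$, so that $1+\chi^2(\pi_B\|\pi)=1/\pi(B)$. Finally, $S_t(\theta)=\sum_{u=t+1}^T\ell_u(\theta)$ is the loss of θ after step $t$.

### 1.3 Outline of the paper

Section 2 states the upper and lower bounds for bounded losses. Section 3 describes the strategy that achieves (2). Section 4 deals with unbounded losses. All the proofs are in Section 5.

## 2. A Regret Bound under Bandit Feedback

### 2.1 General result

**Theorem 2.1.** *Let $\eta\in(0,1]$. For any losses with values in $[0,1]$, the bandit strategy of Section 3 satisfies, simultaneously for all ρ,*
$$\mathcal R_T(\rho)\le50\,\eta T+10800\,\frac{1+\chi^2(\rho\|\pi)}{\eta}.$$

We made no attempt to optimize the constants. The strategy accesses π only by sampling from it.

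**Example 2.1.** Take $\rho=\pi_B$ with $\pi(B)\ge q\ge1/T$. The choice $\eta=1/\sqrt{qT}$ gives a regret in $\sqrt{T/q}$, simultaneously for all such sets $B$. When $q$ is unknown, $\eta=T^{\beta-1}$ with $\beta\in[1/2,1]$ gives a regret in $T^\beta+T^{1-\beta}/q$. Zhu and Nowak (2020, Theorem 1) obtained this rate for i.i.d. rewards, with an extra factor $(\log T)^{5/2}$.

**Example 2.2.** Let π be uniform on $\Theta=[0,1]$. Assume only that $S_0(\theta)\le S_0(\theta^*)+cT|\theta-\theta^*|^\alpha$ for all θ, where $\theta^*$, $c$ and α are unknown. Put $\eta=R/T$ with $\sqrt T\le R\le T$. Take ρ uniform on an interval of length $\min\{1,(cR)^{-1/(1+\alpha)}\}$ containing $\theta^*$. The regret against $\theta^*$ is then at most a universal constant times
$$R+T\,c^{1/(1+\alpha)}R^{-\alpha/(1+\alpha)}.$$
Hadiji (2019) obtained this bound for i.i.d. rewards, with an extra factor $(\log R)^{3/2}$.

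### 2.2 Optimality of the χ² divergence

In this subsection, π is nonatomic and the losses take values in $[0,1]$.

**Theorem 2.2.** *Let $R>0$. Assume that a bandit strategy satisfies $\mathcal R_T(\pi_B)\le R$ for all losses and all $B$ with $\pi(B)=1/2$. Then, for any integer $k\ge17R/\sqrt T$, there are losses and a set $B$ with $\pi(B)=1/(2k)$ such that*
$$\mathcal R_T(\pi_B)\ge\min\Big\{\frac T8,\frac{kT}{144R}\Big\}.$$

So a first term of order $\eta T$ in (2) forces a second term of order $\chi^2/\eta$. The two theorems together identify all the admissible divergences.

**Corollary 2.3.** *The following statements are equivalent.*

1. *There is a constant $C$ such that, for all $T$ and all $\eta\in(0,1]$, some bandit strategy satisfies $\mathcal R_T(\rho)\le C\big(\eta T+(1+D_\phi(\rho\|\pi))/\eta\big)$ for all losses and all ρ.*
2. *The same holds for the single choice $\eta=1/\sqrt T$.*
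3. $\liminf_{x\to\infty}\phi(x)/x^2>0$.

*Moreover, for $1\le K\le T$, the minimax regret of bandit strategies against $\{\rho:\chi^2(\rho\|\pi)\le K\}$ is of order $\sqrt{KT}$, up to universal constants.*

In particular, the KL bound is lost under bandit feedback, and so is the bound for $\phi(x)=x^2/\log(e+x)-1/\log(e+1)$.

Theorem 2.1 bounds an expectation. The next result shows that it has no high-probability counterpart.

**Proposition 2.4.** *For any bandit strategy, there are losses and a distribution ρ with $\chi^2(\rho\|\pi)\le3$ such that, with probability at least $1/3$,*
$$\sum_{t=1}^T\ell_t(\theta_t)-\sum_{t=1}^T\mathbb E_{\theta\sim\rho}[\ell_t(\theta)]\ge\frac{T^{2/3}}4.$$

**Remark 2.1.** It also matters that the losses are fixed in advance. Split Θ into $2T^2$ cells of equal mass, and let $B$ be the union of a random half of them. Give loss 0 to the cells of $B$ that have not been visited yet, and loss 1 to all the others. For $T\ge2$, the learner loses at least $T/3$ in expectation, while $\pi_B$ loses at most 1.

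## 3. An Explicit Strategy: Candidates and Promotions

Let $W=4^n$ be the power of 4 that lies in $(1/\eta,4/\eta]$, and put
$$\varepsilon=\frac1{256W},\qquad s(w)=\frac1{64}\sqrt{\frac wW}.$$
The strategy maintains two groups of points.

**The pool** has members $\vartheta_1,\dots,\vartheta_N$, scores $V_1,\dots,V_N$ and a counter Λ. Initially $N=1$, $\vartheta_1\sim\pi$, $V_1=2\sqrt T$ and $\Lambda=0$. Its weights are
$$p_i=\frac T{(V_i-\mu)^2},$$
where $\mu<\min_iV_i$ is the unique number that makes them sum to 1.

**The candidates** are points on trial, and initially there are none. Candidate $j$ has a location $x_j\in\Theta$, a wealth $w_j\in\{1,\dots,W-1\}$ and a record $m_j$, which is the largest wealth it has had so far. It belongs to the layer $k\in\{0,\dots,n-1\}$ such that $4^k\le m_j<4^{k+1}$.

At step $t$, draw $I\sim p$ and, independently, one line of the following table. Play the point indicated on this line. Then draw a Bernoulli variable with mean $\ell_t(\theta_t)$, and carry out the move if it equals 1.

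| Line | Probability | Point played | Move |
|---|---|---|---|
| update | $1/2$ | $\vartheta_I$ | add $2/p_I$ to $V_I$, and add 2 to Λ |
| birth | $\varepsilon$ | $\vartheta_I$ | create a candidate with $x\sim\pi$ and $w=m=1$ |
| up (one line for each $j$) | $s(w_j)$ | $\vartheta_I$ | add 1 to $w_j$ |
| down (one line for each $j$) | $s(w_j)$ | $x_j$ | subtract 1 from $w_j$ |
| bonus (one line for each $j$) | $(1-m_j/W)\,s(w_j)$ | $x_j$ | none |
| idle | what remains | $\vartheta_I$ | none |

After the move, apply three rules.

- A candidate whose wealth is 0 is discarded.
- A candidate whose wealth is $W$ is promoted.
- If a layer contains five candidates, all five are promoted, in order of birth.

A promoted candidate stops being a candidate and joins the pool for good. If it is the $i$-th member, its initial score is $\Lambda+2\sqrt{Ti}$.

At the start of a step, each layer holds at most four candidates. Their lines have total probability at most $\sum_{k<n}12\cdot2^{k+1-n}/64\le3/8$. So the table is well defined, and the idle line has probability at least $1/16$.

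**Remark 3.1.** Here is the idea. The wealth of a candidate rises with the loss of the pool and falls with its own loss, so a trial costs $O(1)$. If θ beats the pool by $r$, about $\varepsilon r\,\pi(d\theta)$ copies of θ get promoted, however this advantage is spread over time. This holds up to a delay $\sum_w1/s(w)=O(W)$ in $r$.

The layers keep the total sampling probability bounded. The bonus decreases as the record grows, which locks in a gain that pays for the growth of the pool. Finally, a candidate has no influence on anything else until it is promoted. This last property is what allows an analysis without any union bound.

## 4. Unbounded Losses

We now assume only that $\ell_t\ge0$ and $\int\ell_t^2\,d\pi\le L^2$, as in (1). Here we use a simpler strategy.

Let $\eta>0$ and $M=\lceil\eta LT\rceil$. Draw $\vartheta_1,\dots,\vartheta_M$ independently from π, and put $\gamma_j=3\eta\log(j+1)/j$. At step $t$, play $\vartheta_{I_t}$ with $I_t\sim p_t$, where
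$$p_{t,j}=e^{\gamma_j(\mu_t-V_{t,j})},\qquad V_{t,j}=\frac j\eta+\sum_{u<t}\frac{\ell_u(\vartheta_j)\mathbf 1_{\{I_u=j\}}}{p_{u,j}},$$
and $\mu_t$ makes the weights sum to 1.

**Theorem 4.1.** *This bandit strategy satisfies, simultaneously for all ρ,*
$$\mathcal R_T(\rho)\le\frac32\,\eta L^2T\log^2(eM)+\frac{4+\chi^2(\rho\|\pi)}\eta.$$

**Proposition 4.2.** *Let π be nonatomic and $K>0$. For any strategy, even with full information, there are nonnegative losses with $\int\ell_t^2\,d\pi=L^2$ and a distribution ρ with $\chi^2(\rho\|\pi)=K$ such that*
$$\mathcal R_T(\rho)\ge LT\sqrt{\frac K{T+K}}.$$

For $1\le K\le T$, take $\eta=\sqrt{K/T}/(L\log(eT))$ in Theorem 4.1. Against $\{\chi^2\le K\}$, the minimax regrets with full information and with bandit feedback then both lie between $L\sqrt{KT/2}$ and $7L\sqrt{KT}\log(eT)$. Under Alquier's assumption, observing the whole loss function is thus worth at most a factor of order $\log T$.

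**Remark 4.1.** We do not know whether this logarithm can be removed for unbounded losses. A fixed sample of arms does not seem suited to this. By Lattimore (2015), guaranteeing a regret $R_j$ against each arm $j$ costs of order $\sum_jT/R_j$, which is a harmonic sum when $R_j$ grows linearly. The trials of Section 3 avoid this cost in the bounded case.

## 5. Proofs

We start with a known representation (Li and El Gamal, 2018; Li and Anantharam, 2021).

**Lemma 5.1.** *Let $\tau_1<\tau_2<\dots$ be a Poisson process of rate κ on $\mathbb R_+$. Independently, let $\zeta_1,\zeta_2,\dots$ be i.i.d. from π. If $\chi^2(\rho\|\pi)<\infty$, there is a random index $J$ such that*
$$\zeta_J\sim\rho,\qquad\mathbb E\tau_J=\frac{1+\chi^2(\rho\|\pi)}\kappa,\qquad\mathbb EJ\le2+\chi^2(\rho\|\pi).$$

*Proof.* Put $r=d\rho/d\pi$, and let $J$ minimize $\tau_j/r(\zeta_j)$. The pairs $(\zeta_j,\tau_j/r(\zeta_j))$ with $r(\zeta_j)>0$ form a Poisson process of intensity $\rho\otimes\kappa\,dx$. So $\zeta_J\sim\rho$, and $\tau_J/r(\zeta_J)$ is an independent exponential variable of rate κ. This gives $\mathbb E\tau_J$.

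Given $(\zeta_J,\tau_J)$, the other pairs $(\zeta_j,\tau_j)$ form a Poisson process of intensity at most $\pi\otimes\kappa\,dx$. Hence $\mathbb E(J-1)\le\kappa\,\mathbb E\tau_J$. □

### 5.1 Proof of Theorem 2.1

**Reduction to a finite set.** Round the losses down to multiples of δ. The runs on the original and on the rounded losses can be coupled so that they coincide with probability at least $1-T\delta$. So the regret changes by $O(T^2\delta)$.

The rounded losses are constant on the cells of a finite partition, and the strategy uses points only through their losses. Replacing points by cells does not increase χ², by Jensen's inequality. Letting $\delta\to0$, we may assume that Θ is finite and that $\pi(\theta)>0$ for all θ.

**Histories.** At most one move is carried out at each step. Label each candidate by its birth date. The *history* $\omega_t$ consists of $\vartheta_1$ and of the moves at steps $1,\dots,t$, with the symbol ∅ when there is no move. It determines the pool and the candidates.

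Let $\lambda_t=\sum_ip_i\ell_t(\vartheta_i)$, computed with the pool at the start of step $t$. Given $\omega_{t-1}$, the moves have the following probabilities:
$$\text{update of }i:\ \tfrac12p_i\ell_t(\vartheta_i),\qquad\text{birth at }\theta:\ \varepsilon\lambda_t\pi(\theta),$$
$$j\text{ up}:\ s(w_j)\lambda_t,\qquad j\text{ down}:\ s(w_j)\ell_t(x_j).$$
The symbol ∅ has probability $\sigma_t\ge1/16$. A subscript $t$ on $N$, $V_i$ or Λ refers to the end of step $t$, and from now on $N=N_T$.

Let $C_t$ be the set of candidates at the end of step $t$. For $j\in C_t$, let $\omega_t^{-j}$ be the history in which the birth and the moves of $j$ are replaced by ∅. Since $j$ has not been promoted, it has never been in a layer of five. So deleting $j$ changes no promotion: *at every step up to $t$, the pool and the other candidates are the same under $\omega_t$ and under $\omega_t^{-j}$.*

The next lemma is a one-sided discrete analogue of the Mecke formula for Poisson processes.

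**Lemma 5.2.** *For any $t$ and any function $F\ge0$,*
$$\mathbb E\sum_{j\in C_t}F(\omega_t^{-j},x_j,w_j)\le\varepsilon\sum_{\theta}\sum_{w=1}^{W-1}\frac{\pi(\theta)}{s(w)}\,\mathbb E\,F(\omega_t,\theta,w).$$

*Proof.* If $\omega_t$ has positive probability, so does $\omega_t^{-j}$. Fix a history $\omega'$ of positive probability and a point θ. Along $\omega'$, put $c_u=1/\sigma_u$ if step $u$ has no move, and $c_u=0$ otherwise. Then $2c_us(w)\le1$.

A pair $(\omega,j)$ with $\omega^{-j}=\omega'$ and $x_j=\theta$ is determined by the birth date and the wealth trajectory of $j$. The ratio $\mathbb P(\omega)/\mathbb P(\omega')$ is a product over the steps $u$. The factor is 1 before the birth of $j$, and it is $c_u\varepsilon\lambda_u\pi(\theta)$ at its birth. Afterwards, when $j$ has wealth $w$, the factor is

- $c_us(w)\lambda_u$ if $j$ goes up,
- $c_us(w)\ell_u(\theta)$ if $j$ goes down,
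- $1-c_us(w)(\lambda_u+\ell_u(\theta))$ if $j$ does not move.

All these factors are nonnegative.

Let $\pi(\theta)g_u(w)$ be the sum of these products up to step $u$, over all birth dates and all trajectories in $\{1,\dots,W-1\}$ that are at $w$ after step $u$. This sum includes trajectories that would in fact have met a layer of five, which can only increase it. It is thus enough to prove that $h_u(w):=s(w)g_u(w)\le\varepsilon$.

We have $h_0(w)=0$ for $1\le w<W$. With the conventions $h_u(0)=\varepsilon$ and $h_u(W)=0$ for all $u\ge0$, decomposing on the last step gives
$$h_u(w)=\big[1-c_us(w)(\lambda_u+\ell_u(\theta))\big]h_{u-1}(w)+c_us(w)\lambda_u\,h_{u-1}(w-1)+c_us(w)\ell_u(\theta)\,h_{u-1}(w+1).$$
This is a convex combination, so $h_u\le\varepsilon$ by induction. □

We now show that the candidates pay for their own promotions. Put $G=\mathbb E\sum_j(m_j/W)^2$, where the sum is over all the candidates ever born and $m_j$ is the final record of $j$.

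**Lemma 5.3.** *We have*
$$\mathbb E\sum_t\ell_t(\theta_t)\le\mathbb E\sum_t\lambda_t-\frac{WG}2+2\varepsilon T\qquad\text{and}\qquad\mathbb EN\le1+2G.$$

*Proof.* Candidate $j$ is played with probability $(2-m_j/W)s(w_j)$, and otherwise the point is drawn from the pool. The conditional mean of the increment $\Delta w_j$ is $s(w_j)(\lambda_t-\ell_t(x_j))$. Hence
$$\mathbb E[\ell_t(\theta_t)\mid\omega_{t-1}]=\lambda_t-\mathbb E\Big[\sum_{j\in C_{t-1}}(2-m_j/W)\,\Delta w_j\ \Big|\ \omega_{t-1}\Big],$$
where $m_j$ is the record before the move. Put
$$\Gamma(w,m)=\Big(2-\frac mW\Big)w+\frac{m(m+1)}{2W}.$$
Every move of a candidate changes Γ by exactly $(2-m/W)\Delta w$, including the move from $(m,m)$ to $(m+1,m+1)$. Moreover, $\Gamma(1,1)=2$ and $\Gamma(w,m)\ge m^2/(2W)$. The expected number of births is at most $\varepsilon T$. Summing over the life of each candidate gives the first claim.

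The expected number of promotions at wealth $W$ is at most $G$. To count the other promotions, fix a layer $k$ and a step $t$. Let ν be the number of candidates in this layer at the end of step $t-1$. Let α be the probability, given $\omega_{t-1}$, that a candidate enters the layer at step $t$. It depends only on the pool and on layer $k-1$ (on the pool alone if $k=0$).

Write $\nu^{(r)}=\nu(\nu-1)\cdots(\nu-r+1)$, with $\nu^{(0)}=1$. Deleting a candidate of layer $k$ leaves α unchanged and lowers ν by one. So $\alpha\nu^{(r)}$ is the sum, over the candidates $j$ of layer $k$, of $\alpha\nu^{(r-1)}$ evaluated at $\omega_{t-1}^{-j}$. These candidates have $w_j<4^{k+1}$, so Lemma 5.2 gives
$$\mathbb E[\alpha\nu^{(r)}]\le a_k\,\mathbb E[\alpha\nu^{(r-1)}],\qquad a_k:=\varepsilon\sum_{w<4^{k+1}}\frac1{s(w)}\le\frac{2^k}{\sqrt W}.$$
The probability that the layer reaches five at step $t$ is therefore
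$$\mathbb E[\alpha\mathbf 1_{\{\nu=4\}}]=\frac{\mathbb E[\alpha\nu^{(4)}]}{24}\le\frac{16^k}{24W^2}\,\mathbb E\alpha.$$
The sum of $\mathbb E\alpha$ over $t$ is the expected number of candidates whose record reaches $4^k$. Summing over $t$ and $k$, the expected number of candidates promoted in groups of five is at most
$$\frac5{24}\,\mathbb E\sum_j\ \sum_{k:\,4^k\le m_j}\frac{16^k}{W^2}\le\frac5{24}\cdot\frac{16}{15}\,G\le G.\qquad\square$$

We turn to the pool, for which we use the classical potential
$$\Phi=\max_{\mu<\min_iV_i}\Big\{\mu-\sum_i\frac T{V_i-\mu}\Big\}=\min_p\Big\{\sum_ip_iV_i-2\sqrt T\sum_i\sqrt{p_i}\Big\}.\tag{3}$$
The minimum is over probability vectors. The equality follows from $pd+T/d\ge2\sqrt{Tp}$, and both extrema are attained at the μ and $p$ of Section 3. Let $\Phi_t$ be the value at the end of step $t$, so that $\Phi_0=0$.

**Lemma 5.4.** *We have $\Phi_t\le\min\{\Lambda_t,\min_iV_{t,i}\}$ and $\mathbb E\sum_t\lambda_t\le\mathbb E\Phi_T+4\,\mathbb E\sqrt{TN}$.*

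*Proof.* The first expression in (3) gives $\Phi\le\min_iV_i$. The second shows that an update raises Φ by at most 2, and that adding a member does not raise it. Hence $\Phi\le\Lambda$ at all times.

Just before the $i$-th member is added, $\mu=\Phi+\sqrt T\sum_l\sqrt{p_l}\le\Lambda+\sqrt{Ti}$. So the score of this member exceeds μ by at least $\sqrt{Ti}$. Keeping the same μ in (3), we see that Φ drops by at most $\sqrt{T/i}$. These drops sum to at most $2\sqrt{TN}$.

At an update of member $i$, put $d=V_i-\mu=\sqrt{T/p_i}$. Keeping the same μ again, Φ rises by at least
$$\frac Td-\frac T{d+2/p_i}=\frac2{1+2/\sqrt{Tp_i}}\ge2-\frac4{\sqrt{Tp_i}}.$$
The conditional mean of the rise due to updates at step $t$ is thus at least
$$\lambda_t-2\sum_i\sqrt{p_i/T}\ge\lambda_t-2\sqrt{N_{t-1}/T}.$$
Summing over $t$ ends the proof. □

The last lemma compares the pool with ρ. Put $H=128W$ and $\kappa=\varepsilon/10$. Note that $\sum_{w<W}1/s(w)\le H$ and $\kappa(H+1)\le1/2$.

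**Lemma 5.5.** *For any ρ,*
$$\mathbb E\Phi_T\le\mathbb E_{\theta\sim\rho}[S_0(\theta)]+H+\frac{1+\chi^2(\rho\|\pi)}\kappa+3\,\mathbb E\sqrt{TN}.$$

*Proof.* Let $\mathcal G_t$ be generated by the successive states of the pool up to the end of step $t$. Events in $\mathcal G_t$ are unaffected by the deletion of a candidate of $C_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$.

*Step 1: the flow of promotions.* Let $Q_t(\theta)$ be the number of candidates of $C_t$ located at θ. Let $P_t(\theta)$ be the number of candidates located at θ that are promoted at step $t$. Applying Lemma 5.2 to indicators of events in $\mathcal G_t$ gives
$$\mathbb E_t\,\#\{j\in C_t:x_j=\theta,\ w_j=w\}\le\frac{\varepsilon\pi(\theta)}{s(w)}.\tag{4}$$
So $A_t(\theta):=\mathbb E_tQ_t(\theta)/(\varepsilon\pi(\theta))$ lies in $[0,H]$. Define
$$Z_t(\theta)=\Lambda_t+S_t(\theta)+H-A_t(\theta).$$

Given $\mathcal G_{t-1}$, the expected number of births at θ at step $t$ is $\varepsilon\pi(\theta)\lambda_t$. By (4) with $w=1$, the expected number of candidates discarded at θ is at most $\varepsilon\pi(\theta)\ell_t(\theta)$. Therefore
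$$\mathbb E_{t-1}[Q_t(\theta)-Q_{t-1}(\theta)+P_t(\theta)]\ge\varepsilon\pi(\theta)(\lambda_t-\ell_t(\theta)).$$
Since $\mathbb E_{t-1}[\Lambda_t-\Lambda_{t-1}]=\lambda_t$ and Λ is nondecreasing, we obtain
$$\mathbb E_{t-1}[Z_t(\theta)-Z_{t-1}(\theta)]\le\frac{\mathbb E_{t-1}P_t(\theta)}{\varepsilon\pi(\theta)},\qquad Z_t(\theta)-Z_{t-1}(\theta)\ge-H-1.\tag{5}$$

*Step 2: the best member.* Define
$$Y_t=\min_{i\le N_t}\big\{V_{t,i}-2\sqrt{Ti}+S_t(\vartheta_i)\big\},$$
and let $\tilde Y_t$ be the same minimum restricted to $i\le N_{t-1}$. Each of the terms in $\tilde Y_t$ has an increment with conditional mean zero, and this increment is at least $-1$. Hence
$$Y_t\le\tilde Y_t,\qquad\mathbb E_{t-1}\tilde Y_t\le Y_{t-1},\qquad\tilde Y_t\ge Y_{t-1}-1.\tag{6}$$
If a candidate located at θ is promoted at step $t$, then $\Lambda_t=\Lambda_{t-1}$, and so
$$Y_t\le\Lambda_t+S_t(\theta)\le Z_{t-1}(\theta).\tag{7}$$

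*Step 3: a potential.* Take $(\tau_j,\zeta_j)$ as in Lemma 5.1. For $y\in\mathbb R$ and $z\in\mathbb R^\Theta$, put
$$\Psi(y,z)=\mathbb E\min\Big\{y,\ \min_j\big(z(\zeta_j)+\tau_j\big)\Big\}=y-\int_{-\infty}^y\big(1-e^{-U_z(v)}\big)\,dv,$$
where $U_z(v)=\kappa\sum_\theta\pi(\theta)(v-z(\theta))_+$. By the first expression, Ψ is jointly concave and nondecreasing. By the second, it is continuously differentiable, with
$$\partial_y\Psi=e^{-U_z(y)}\in(0,1],\qquad\partial_{z(\theta)}\Psi=\kappa\pi(\theta)\,b_y(\theta),\qquad b_y(\theta):=\int_{\min\{y,z(\theta)\}}^ye^{-U_z(v)}\,dv.$$

Fix $t$, and take $y=Y_{t-1}$ and $z=Z_{t-1}$. Put
$$D_t=e^{-U_z(y)}(\tilde Y_t-y)+\kappa\sum_\theta\pi(\theta)b_y(\theta)\big(Z_t(\theta)-z(\theta)\big).$$
Let $\beta_t$ be the largest value of $b_y$ at the locations promoted at step $t$, with $\beta_t=0$ if there is no promotion. At most five candidates are promoted at a time, so (5) and (6) give
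$$\mathbb E_{t-1}D_t\le\frac\kappa\varepsilon\,\mathbb E_{t-1}\sum_\theta b_y(\theta)P_t(\theta)\le\frac12\,\mathbb E_{t-1}\beta_t.\tag{8}$$

We claim that
$$\Psi(Y_t,Z_t)\le\Psi(y,z)+D_t-\frac{\beta_t}2+\mathbf 1_{\{N_t>N_{t-1}\}}.\tag{9}$$
If $\beta_t=0$, this follows from $Y_t\le\tilde Y_t$ and from concavity.

Otherwise, $\beta_t=b_y(\theta^*)>0$ for a promoted location $\theta^*$. Put $y'=z(\theta^*)<y$. Then $\Psi(y',z)=\Psi(y,z)-\beta_t$, and $0\le b_y-b_{y'}\le\beta_t$ on Θ. Using (7), then concavity in $z$, then the second part of (5), we get
$$\begin{aligned}\Psi(Y_t,Z_t)\le\Psi(y',Z_t)&\le\Psi(y,z)-\beta_t+\kappa\sum_\theta\pi(\theta)b_{y'}(\theta)\big(Z_t(\theta)-z(\theta)\big)\\&\le\Psi(y,z)-\beta_t+\kappa(H+1)\beta_t+\kappa\sum_\theta\pi(\theta)b_y(\theta)\big(Z_t(\theta)-z(\theta)\big).\end{aligned}$$
We have $\kappa(H+1)\le1/2$, and the first term of $D_t$ is at least $-1$ by (6). This proves (9).

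*Step 4: conclusion.* The number of steps with a promotion is at most $\min\{N,T\}\le\sqrt{TN}$. So (8) and (9) give
$$\mathbb E\Psi(Y_T,Z_T)\le\mathbb E\Psi(Y_0,Z_0)+\mathbb E\sqrt{TN}.$$
As $Z_0=S_0+H$, Lemma 5.1 yields
$$\Psi(Y_0,Z_0)\le\mathbb E_{\theta\sim\rho}[S_0(\theta)]+H+\frac{1+\chi^2(\rho\|\pi)}\kappa.$$
Finally, Lemma 5.4 gives $Z_T\ge\Lambda_T\ge\Phi_T$ and $Y_T\ge\Phi_T-2\sqrt{TN}$. So $\Psi(Y_T,Z_T)\ge\Phi_T-2\sqrt{TN}$, which ends the proof. □

*End of the proof of Theorem 2.1:* Put $x=1+2G$, so that $\mathbb EN\le x$. Lemmas 5.3, 5.4 and 5.5, together with Jensen's inequality, give
$$\mathcal R_T(\rho)\le7\sqrt{Tx}-\frac{W(x-1)}4+2\varepsilon T+128W+2560W\big(1+\chi^2(\rho\|\pi)\big).$$
Since $7\sqrt{Tx}-Wx/4\le49T/W$ and $2\varepsilon\le1/W$,
$$\mathcal R_T(\rho)\le\frac{50T}W+2700\,W\big(1+\chi^2(\rho\|\pi)\big).$$
It remains to use $1/\eta<W\le4/\eta$. □

### 5.2 Proofs of the other results

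*Proof of Theorem 2.2:* Split Θ into a cell $B_0$ of mass $1/2$ and cells $B_1,\dots,B_k$ of mass $1/(2k)$. Put $\Delta=\min\{1/4,\,k/(72R)\}$. We use independent Bernoulli losses that are constant on each cell.

Under $\mathbb P_0$, the mean is $1/2$ on $B_0$ and $1/2+\Delta$ elsewhere. Under $\mathbb P_i$, the mean on $B_i$ is changed to $1/2-\Delta$. Let $T_i$ be the number of plays in $B_i$.

The assumption gives $\Delta\sum_{i\ge1}\mathbb E_0T_i\le R$. So, for some $i\ge1$,
$$\mathbb E_0T_i\le\frac R{k\Delta}=\max\Big\{\frac{4R}k,\frac{72R^2}{k^2}\Big\}\le\frac T4.$$
By the chain rule, the KL divergence between the laws of the observations under $\mathbb P_0$ and $\mathbb P_i$ is
$$\mathbb E_0T_i\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le9\Delta^2\,\mathbb E_0T_i\le\frac{9R\Delta}k\le\frac18.$$
Pinsker's inequality gives $\mathbb E_iT_i\le T/4+T/4$. So the regret against $\pi_{B_i}$, averaged over the losses under $\mathbb P_i$, is at least $\Delta T/2$. Some deterministic sequence of losses reaches this value. □

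*Proof of Corollary 2.3:* Under statement 3, there are $a,a'>0$ with $\phi(x)\ge ax^2-a'$ for all $x\ge0$. Thus $1+\chi^2\le(D_\phi+a')/a$, and Theorem 2.1 gives statement 1. Clearly, statement 1 implies statement 2.

Assume statement 2. Theorem 2.2 applies with $R=C_1\sqrt T$, where $C_1$ depends only on $C$, $\phi(0)$ and $\phi(2)$. Fix $k\ge17C_1$ and take $T$ large. We get
$$C\Big(2+|\phi(0)|+\frac{\phi(2k)}{2k}\Big)\ge\frac k{144C_1}.$$
So $\liminf_k\phi(2k)/k^2>0$. Being convex, φ is then eventually nondecreasing, and statement 3 follows.

For the last claim, the upper bound is Theorem 2.1 with $\eta=\sqrt{K/T}$. Conversely, let $R>0$ bound the regret of a strategy against $\{\chi^2\le K\}$. Put $k=\lfloor(K+1)/2\rfloor$, so that $K/3\le k\le T$ and $2k-1\le K$. By Theorem 2.2, either $R>k\sqrt T/17$ or $R\ge\min\{T/8,\,kT/(144R)\}$. In both cases, $R\ge\sqrt{kT}/17$. □

*Proof of Proposition 2.4:* Use the same cells with $k=\lceil T^{2/3}\rceil$. At all steps, let the loss be $1/2$ on $B_0$ and 1 elsewhere. If the strategy plays more than $k/2$ times outside $B_0$ with probability at least $1/3$, then $\rho=\pi_{B_0}$ works.

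Otherwise, with probability at least $2/3$, at least half of the cells $B_1,\dots,B_k$ are never visited. So some cell $B_i$ is never visited with probability at least $1/3$. Change the loss on $B_i$ to 0. This does not alter the probability of never visiting $B_i$, and on that event the learner loses at least $T/2$.

With $a=k^{-1/2}$, the distribution $\rho=(1-a)\pi_{B_0}+a\pi_{B_i}$ loses $(1-a)T/2$, and $\chi^2(\rho\|\pi)=2(1-a)^2+1\le3$. Finally, $aT/2\ge T^{2/3}/4$. □

*Proof of Theorem 4.1:* Condition on $\vartheta_1,\dots,\vartheta_M$, and put
$$\Xi_t=\max_{\mu\in\mathbb R}\Big\{\mu-\sum_j\gamma_j^{-1}e^{\gamma_j(\mu-V_{t,j})}\Big\}.$$
The maximum is attained at $\mu_t$. As $e^x\ge x$, we have $\Xi_{T+1}\le V_{T+1,j}$ for all $j$. Taking $\mu=0$ gives
$$\Xi_1\ge-\sum_j\gamma_j^{-1}(j+1)^{-3}\ge-\frac1\eta.$$
Take $\mu=\mu_t$ in $\Xi_{t+1}$, and use $1-e^{-x}\ge x-x^2/2$ for $x\ge0$. This gives
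$$\Xi_{t+1}-\Xi_t\ge\ell_t(\theta_t)-\frac{\gamma_{I_t}\ell_t(\theta_t)^2}{2p_{t,I_t}}.$$
So, for every $j\le M$, the conditional expected loss of the strategy is at most
$$S_0(\vartheta_j)+\frac{j+1}\eta+\frac12\sum_{t=1}^T\sum_{i=1}^M\gamma_i\,\ell_t(\vartheta_i)^2.\tag{10}$$
The expectation of the last term is at most $\frac12L^2T\sum_i\gamma_i\le\frac32\eta L^2T\log^2(eM)$.

Extend the sample to an infinite i.i.d. sequence, and apply Lemma 5.1 to $\zeta_j=\vartheta_{j+1}$. In (10), take $j=J+1$ if $J<M$, and $j=1$ otherwise. Since $\vartheta_1$ is independent of $J$ and $\mathbb ES_0(\vartheta_1)\le LT\le M/\eta$,
$$\mathbb E\big[S_0(\vartheta_1)\mathbf 1_{\{J\ge M\}}\big]\le\frac{\mathbb E[J\mathbf 1_{\{J\ge M\}}]}\eta.$$
The losses are nonnegative, so the first two terms of (10) have an expectation at most $\mathbb E_{\theta\sim\rho}[S_0(\theta)]+(\mathbb EJ+2)/\eta$. We conclude with $\mathbb EJ\le2+\chi^2(\rho\|\pi)$. □

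*Proof of Proposition 4.2:* As π is nonatomic, a measurable map sends it to the uniform distribution on $[0,1)$. So we may define the losses on $[0,1)$. Put
$$v_t=\frac1{1+tK/T},\qquad q_t=1-\frac{v_t}{v_{t-1}},\qquad c=L\sqrt{\frac K{T+K}}.$$

We build random sets $[0,1)=E_0\supset\dots\supset E_T$ with $\pi(E_t)=v_t$, each a finite union of half-open intervals. Glue the intervals of $E_{t-1}$ into a circle, and remove a uniformly placed arc covering a fraction $q_t$ of it. What remains is $E_t$.

Let $\ell_t$ be 0 on $E_t$, $c/q_t$ on $E_{t-1}\setminus E_t$, and $c$ outside $E_{t-1}$. Then
$$\int\ell_t^2\,d\pi=c^2\Big(1-v_{t-1}+\frac{v_{t-1}}{q_t}\Big)=c^2\Big(1+\frac1{1/v_t-1/v_{t-1}}\Big)=c^2\Big(1+\frac TK\Big)=L^2.$$
Given the past, every point has expected loss $c$ at step $t$. So any strategy loses $cT$ on average, and at least $cT$ for some realization of the sets. For this realization, $\rho=\pi_{E_T}$ has zero loss and $\chi^2(\rho\|\pi)=1/v_T-1=K$. □

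## References

- Alquier, P. (2021). Non-exponentially weighted aggregation: regret bounds for unbounded loss functions. *ICML*.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Berry, D., Chen, R., Zame, A., Heath, D. and Shepp, L. (1997). Bandit problems with infinitely many arms. *Ann. Statist.*
- Braverman, V., Garg, S., Wang, C., Woodruff, D. and Zhou, S. (2026). Online learning with limited information in the sliding window model. arXiv:2601.03533.
- Bubeck, S., Devanur, N., Huang, Z. and Niazadeh, R. (2019). Multi-scale online learning: theory and applications to online auctions and pricing. *JMLR*.
- Chaudhuri, A. R. and Kalyanakrishnan, S. (2018). Quantile-regret minimisation in infinitely many-armed bandits. *UAI*.
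- de Heide, R., Cheshire, J., Ménard, P. and Carpentier, A. (2021). Bandits with many optimal arms. *NeurIPS*.
- Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.
- Krishnamurthy, A., Langford, J., Slivkins, A. and Zhang, C. (2020). Contextual bandits with continuous actions: smoothing, zooming, and adapting. *JMLR*.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Li, C. T. and Anantharam, V. (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*.
- Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
- Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.
- Negrea, J., Bilodeau, B., Campolongo, N., Orabona, F. and Roy, D. (2021). Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*.
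- Peng, B. and Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. *FOCS*.
- Zhu, Y. and Mineiro, P. (2022). Contextual bandits with smooth regret: efficient learning in continuous action spaces. *ICML*.
- Zhu, Y. and Nowak, R. (2020). On regret with multiple best arms. *NeurIPS*.
- Zimmert, J. and Seldin, Y. (2019). An optimal algorithm for stochastic and adversarial bandits. *AISTATS*.
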